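\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\p}{\bm{p}}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\begin{document}
\begin{frontmatter}
\title{Polynomially many reticulations suffice to approximate the Markov model on phylogenetic networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Observations that fit no tree are commonly explained by a network, and every further reticulation brings further parameters. One may suspect that networks of unrestricted size explain everything.

We show that they explain little more than small networks do. Under the two-state continuous-time Markov model, the site pattern distribution of any network on $n$ taxa is within total variation distance $\varepsilon$ of that of a network whose number of reticulations is polynomial in $n$ and $1/\varepsilon$. The same holds for $k$ states if the ratios of the substitution rates on each edge are bounded. Nothing is assumed about the size, shape, branch lengths or inheritance probabilities of the network.

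For arbitrary transition matrices we prove that the set of all network distributions has metric entropy polynomial in $n$, $k$ and $1/\varepsilon$. Hence it can be learned from polynomially many sites, and no network can reproduce a random alignment of sufficiently large polynomial length.

These restrictions are invisible to phylogenetic invariants, since the model has full dimension. For three taxa and two states we give a sharp inequality that every network obeys.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A Markov process on a tree places strong restrictions on the joint distribution of the states at its leaves. These restrictions are what allows the model to be checked against data.

For two states and three taxa they are known completely. Building on Pearl and Tarsi \cite{pearl}, Klaere and Liebscher \cite{klaere} determined which distributions come from a tripod tree, the degenerate cases included. Descriptions for larger trees, and for more states with nonsingular parameters, are given in \cite{zwiernik,allman}.

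Klaere and Liebscher also exhibit distributions that come from no tree. They remark that a graphical model with more inner nodes and edges is then called for, and in their last example they turn to a network. This leaves two questions. Which distributions can be explained once any number of inner nodes and edges is allowed, and how many of them are needed?

We answer these questions, up to a small error, as far as the size of the model and of the networks is concerned. We use the standard network model, in which a node with several parents inherits its state from one of them at random \cite{strimmer,jin}. Algebraic work on this model studies its invariants and dimension, and asks when networks can be told from trees and from each other \cite{gross,sullivant,brits,equivariant}. Counting parameters suggests that the union of all network models is enormous. Indeed, it contains an open subset of the $(k^n-1)$-dimensional simplex, and almost every point of that subset needs exponentially many reticulations.

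Our main result, Theorem~\ref{thm:sparse}, says that all but polynomially many of these reticulations can be dispensed with if a small error is tolerated. It needs a mild condition on the transition matrices, which is automatic for two-state processes in continuous time. Theorem~\ref{thm:cover} needs no condition. It shows that the logarithm of the number of essentially different network distributions is polynomial.

To our knowledge, no bound of either kind was known for networks of unrestricted size. For trees, polynomial sample bounds rest on the small number of parameters, and the main difficulty is computational \cite{cryan,mossel,choo}. The result closest in spirit is due to Rosen et al.\ \cite{rosen}. They show that the expected frequency spectrum of $n$ individuals from a single population is reproduced by a size history with $O(n)$ epochs. That spectrum has only $n-1$ entries, whereas we have to control $k^n$ probabilities at once.

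Our tools are classical. Following ancestral lineages is the duality between voter models and coalescing random walks \cite{holley}, and replacing a mixture by a random sample is Maurey's empirical method \cite{pisier}. A direct use of that method would need a sample of exponential size. We avoid this by showing that the past of the process says little about the present position of a lineage, and that over a short period one lineage can affect the site pattern in only a few ways.

Section~\ref{sect:model} defines the model and Section~\ref{sect:lineages} collects two properties of its lineages. Section~\ref{sect:reduce} constructs the small network. In Section~\ref{sect:general} we pass to arbitrary transition matrices and draw the statistical consequences. Section~\ref{sect:invariants} compares the results with what invariants can detect, and Section~\ref{sect:discussion} lists their limits. All proofs are collected in \ref{app:proofs}.

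\section{The Markov model of mutation along a network}\label{sect:model}

Let $n,k\ge2$ and $\K=\{0,\dots,k-1\}$. A \emph{network} is a finite directed acyclic graph $(V,E)$ with a single root $\zeta$, whose leaves are the taxa $1,\dots,n$. Parallel edges are allowed. Its number of \emph{reticulations} is $|E|-|V|+1$.

The root carries a distribution on $\K$. Each edge $e$ carries a $k\times k$ transition matrix $\bm M^e$ and an inheritance probability $\gamma_e$, and the $\gamma_e$ of the edges entering a node sum to one. The states $Y_v$ are generated from the root downwards by
\begin{equation}\label{eq:model}
\Pr[Y_v=y\mid\text{states generated before }Y_v]=\sum_{e=(u,v)}\gamma_eM^e_{Y_uy}.
\end{equation}
Nodes of high degree can be resolved by edges with identity matrices, without changing the number of reticulations. So we need not insist on binary networks.

The vector of the leaf states is the \emph{site pattern}, and its law $\p$ is the \emph{taxon distribution}. We write $\Net_{n,k}$ for the set of taxon distributions of all networks, and $\dtv(\p,\p')=\frac12\|\p-\p'\|_1$.

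For $\kappa\ge0$ we call a transition matrix \emph{$\kappa$-tame} if it can be written as a convex combination
\begin{equation}\label{eq:tame}
\bm M=(1-a-b)\bm I+a\bm M'+b\bm R,\qquad a\le\kappa b,
\end{equation}
where $\bm M'$ is a transition matrix and $\bm R$ is a transition matrix with equal rows. In other words, an edge which may change the state has a comparable chance of forgetting it.

\begin{example}\label{ex:two}
A $2\times2$ transition matrix with determinant $\theta\ge0$ equals $\theta\bm I+(1-\theta)\bm R$ for some $\bm R$. Hence every two-state process in continuous time gives $0$-tame matrices, whatever its rates. The Jukes--Cantor and Felsenstein 1981 models do so as well.
\end{example}

\begin{example}\label{ex:rates}
Let $\bm Q$ be a rate matrix with off-diagonal entries in $[q,(1+\kappa)q]$, where $q>0$. Its process draws a new uniform state at rate $kq$ and makes other jumps at rate at most $\kappa kq$. With $x=kqt$, the matrix $\exp(t\bm Q)$ therefore has the form \eqref{eq:tame} with
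\[
b=1-e^{-x},\qquad a=e^{-x}(1-e^{-\kappa x})\le\kappa xe^{-x}\le\kappa b.
\]
So it is $\kappa$-tame for every branch length $t$. This covers the usual nucleotide models, with a different rate matrix on each edge if desired.
\end{example}

\begin{example}\label{ex:wf}
In haploid Wright--Fisher populations connected by splits, admixture and migration, every individual picks its parent independently. This is a network with one node per individual. Thus, for unlinked sites, our results also cover incomplete lineage sorting under any such history.
\end{example}

\section{General properties of the lineages in a network}\label{sect:lineages}

In this section the taxa need not be leaves. They may be any $n$ distinct nodes.

\subsection{Instructions and lineages}

Add a node $o$ with $Y_o=0$ as the parent of $\zeta$, and let all rows of the new matrix equal the root distribution. Every transition matrix is a mixture of maps $\varphi:\K\to\K$. Hence \eqref{eq:model} can be realised as follows. Each node $v\ne o$ independently draws an \emph{instruction} $(u,\varphi)$ from some law $\nu_v$, where $u$ is a parent of $v$, and sets $Y_v=\varphi(Y_u)$. Conversely, every acyclic system of instruction laws defines a network with root $o$. From now on we regard a network as given together with such laws.

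Number the nodes $v_1,\dots,v_m,v_{m+1}=o$ so that children precede their parents. A \emph{lineage} is the following Markov chain $\omega(t)$, $0\le t\le m$, on the nodes. If $\omega(t-1)=v_t$, then in step $t$ it draws an instruction $(u,\varphi)$ from $\nu_{v_t}$ and moves to $u$. Otherwise it stays where it is. The instructions drawn are regarded as part of the lineage. Two lineages \emph{meet} when they have the same position at the same time. All lineages end in $o$.

Lineages are \emph{coupled} if they share one instruction per node. They then move independently until they meet, and together afterwards. Coupled lineages can be built from independent ones by \emph{absorption}: when two surviving lineages meet, the one with the larger index abandons its own path and follows the other.

Let $\omega_1,\dots,\omega_n$ be the coupled lineages starting at the taxa, and let $\sigma_{ij}$ be the first meeting time of $\omega_i$ and $\omega_j$. The taxa that share a position at time $s$ form a \emph{cluster}. The site pattern is determined by these lineages up to time $s$ and by the states at the positions of the clusters. The states of $v_{s+1},\dots,v_{m+1}$ are independent of the lineages up to time $s$.

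\subsection{Meeting properties}

The \emph{weight} of an interval of steps $I=(s,t]$ is
\[
w(I)=\sum_{i<j}\Pr[\sigma_{ij}\in I].
\]
Run the coupled lineages up to time $s$, and continue each cluster through $I$ by an independent lineage. We speak of a \emph{multiple meeting} if at least two different pairs of these continuations meet. Let $b(I)$ denote the probability of this event.

\begin{lemma}\label{lem:multiple}
\begin{enumerate}
\item For $0<\delta\le1$, the steps $1,\dots,m$ can be divided into at most $n^2/\delta$ intervals, each of which is a single step or has weight at most $\delta$.
\item If $I$ is a single step, then $b(I)=0$. If $w(I)\le1$, then $b(I)\le n^3w(I)^{5/4}$.
\end{enumerate}
\end{lemma}

Since the exponent exceeds one, the total probability of multiple meetings is small when $\delta$ is small.

Next, fix a time $s$ and a taxon $i$. Let $\sigma$ be the largest of the times $\sigma_{ij}\le s$, and $\sigma=0$ if there is none. The \emph{record} $R_i$ consists of $\sigma$ and of all coupled lineages up to time $s$, except for the piece that the cluster of $i$ traverses during $(\sigma,s]$.

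\begin{lemma}\label{lem:spread}
Let $L\ge1$. With probability at least $1-2n/L$, the position $u$ of $\omega_i$ at time $s$ satisfies
\[
\Pr[\omega_i(s)=u\mid R_i]\le L^2\Pr[\omega_i(s)=u].
\]
\end{lemma}

The record may describe many mergers in full detail. Nevertheless, it makes the true position only polynomially more likely.

\section{Reducing the number of reticulations}\label{sect:reduce}

We proceed in two stages. The first bounds the number of positions that are in use at any one time. The second bounds the number of nodes.

\subsection{The sampled network}

Start $N$ independent lineages at each taxon, $W=nN$ in all. Let $m_v$ be the number of them that visit $v$. The \emph{sampled network} has the nodes with $m_v\ge1$, and its instruction law $\widehat\nu_v$ is the empirical law of the $m_v$ instructions drawn at $v$. Let $\widehat\p$ be its taxon distribution.

\begin{prop}\label{prop:sample}
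For every network, $\E\,\dtv(\p,\widehat\p)\le kn^5N^{-1/20}$.
\end{prop}

The sampled network can still be arbitrarily large, because the $W$ lineages may meet and part arbitrarily often.

\subsection{Removing nodes}

We now let most nodes carry a probability vector in place of a state. Write $\bm e_y$ for the point mass at $y$, and $\varphi(Z)$ for the image of a probability vector $Z$ under $\varphi$. Fix $\eta>0$ and put $Z_o=\bm e_0$. For $v=v_m,\dots,v_1$ in turn, set
\begin{equation}\label{eq:mean}
\overline Z_v=\sum_{(u,\varphi)}\nu_v(u,\varphi)\,\varphi(Z_u),\qquad
H_v=\E\bigl(1-\|\overline Z_v\|_2^2\bigr).
\end{equation}
In the language of population genetics, $H_v$ is the expected heterozygosity at $v$. If $v$ is a leaf or $H_v>\eta$, we \emph{keep} $v$. That is, we draw a state $y$ from $\overline Z_v$ with fresh randomness and put $Z_v=\bm e_y$. Otherwise we put $Z_v=\overline Z_v$. Note that the set of kept nodes is not random.

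\begin{lemma}\label{lem:remove}
The states of $o$ and of the kept nodes follow a network model on these nodes. Its taxon distribution is within distance $(n-1)\eta$ of the original one.
\end{lemma}

\subsection{The small network}

In a sampled network every kept inner node adds a definite amount to a variance which is polynomially bounded. This limits their number and gives our main result.

\begin{theorem}\label{thm:sparse}
There is an absolute constant $C$ with the following property. Let $\p$ be the taxon distribution of a network on $n$ taxa and $k$ states whose transition matrices are $\kappa$-tame, and let $0<\varepsilon<1$. Then some network with at most
\[
\bigl(nk(1+\kappa)/\varepsilon\bigr)^C
\]
reticulations has a taxon distribution $\p'$ with $\dtv(\p,\p')\le\varepsilon$. If $\kappa=0$, its transition matrices can be taken $0$-tame as well.
\end{theorem}

By Example~\ref{ex:two}, the theorem applies to all two-state processes in continuous time. Moreover, the distance from a given distribution to the set of all $0$-tame network distributions can be computed to any accuracy, by searching the networks of bounded size over a grid of parameters. In this approximate sense the validation problem of \cite{klaere} has a finite solution for networks.

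\section{Extension to arbitrary transition matrices}\label{sect:general}

Proposition~\ref{prop:sample} does not need tameness. By Lemma~\ref{lem:multiple}, a sampled network consists of polynomially many stretches, each of which is essentially described by its effect on pairs of lineages. Rounding these descriptions yields the following.

\begin{theorem}\label{thm:cover}
There is an absolute constant $C$ such that for $0<\varepsilon<1$ there is a set $\mathcal C\subseteq\Net_{n,k}$ with
\[
\log|\mathcal C|\le(nk/\varepsilon)^C,
\]
and every distribution in $\Net_{n,k}$ is within distance $\varepsilon$ of a member of $\mathcal C$.
\end{theorem}

For the whole simplex and small fixed $\varepsilon$, this logarithm would be of order $k^n$. Two consequences follow, in which $C$ again denotes a suitable absolute constant.

\begin{coro}\label{coro:learn}
Let $0<\varepsilon,\alpha<1$. There is an estimator which, given $\ell\ge(nk/\varepsilon)^C\log(2/\alpha)$ independent sites from any distribution $\p$ on $\K^n$, returns $\p^*\in\Net_{n,k}$ such that with probability at least $1-\alpha$,
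\[
\dtv(\p,\p^*)\le3\inf_{\p'\in\Net_{n,k}}\dtv(\p,\p')+\varepsilon.
\]
\end{coro}

Thus a network distribution can be estimated from a polynomial number of sites without any bound on the number of reticulations. We make no claim about running time. Already for four-state trees, efficient learning is as hard as learning parity with noise \cite{mossel}.

\begin{coro}\label{coro:random}
Let $0<\varepsilon<1$ and $\ell\ge(nk/\varepsilon)^C$. Let $\bm f$ be the empirical distribution of $\ell$ independent uniform site patterns. With probability at least $1-e^{-\ell\varepsilon^2}$,
\[
\dtv(\bm f,\p)\ge1-2\varepsilon-\ell k^{-n}\qquad\text{for all }\p\in\Net_{n,k}.
\]
\end{coro}

\begin{example}
A point mass is a tree distribution, so $\bm f$ is a mixture of $\ell$ trees. Fix $k$ and take $\varepsilon=1/n$. For large $n$ we obtain a mixture of polynomially many trees at distance at least $1-3/n$ from every network. Although a network distribution is a mixture of the trees it displays, networks are far more restrictive than mixtures.
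\end{example}

\section{The connection with invariants}\label{sect:invariants}

On trees, much of the model is captured by polynomials that vanish on it. This approach is not available for the union of all networks.

\begin{prop}\label{prop:open}
The set $\Net_{n,k}$ contains a nonempty open subset of the probability simplex, so it has only the trivial invariant. Lebesgue almost every point of $\Net_{n,k}$ needs at least $(k^n-1)/(3k^2)-n$ reticulations to be represented exactly.
\end{prop}

In particular, the error $\varepsilon$ cannot be avoided in a polynomial bound, and every restriction on networks is an inequality.

One such inequality is already visible on three taxa. For $k=2$ consider the three-way covariance
\[
\tau_{uvw}=\E(Y_u-\E Y_u)(Y_v-\E Y_v)(Y_w-\E Y_w).
\]
It is a Markov invariant in the sense of Sumner et al.\ \cite{sumner}. On a tripod with root probability $q$ it equals $q(1-q)(1-2q)$ times the three edge determinants \cite{klaere}. Reticulations do not enlarge its range.

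\begin{prop}\label{prop:stangle}
In every two-state network, with arbitrary transition matrices, any three taxa satisfy
\[
|\tau_{123}|\le\frac1{6\sqrt3}.
\]
Equality is attained on a tripod tree.
\end{prop}

\begin{example}
The distribution $(p_{000},\dots,p_{111})=(1,0,0,1,0,1,1,0)/4$ has $|\tau_{123}|=1/8>1/(6\sqrt3)$. Hence neither it nor any distribution close to it comes from a network, however many inner nodes and edges are used.
\end{example}

\section{Discussion}\label{sect:discussion}

The network model has exponential dimension but polynomial statistical complexity. It remains a testable hypothesis when no limit is placed on reticulation.

Three limits of the results should be stated. First, the exponents are large. Our proof of Theorem~\ref{thm:sparse} gives about $400$ for the exponent of $n$, and we have not tried to reduce it. Second, we have not proved Theorem~\ref{thm:sparse} without the dependence on $\kappa$. For arbitrary matrices we obtain only Proposition~\ref{prop:sample} and Theorem~\ref{thm:cover} with its corollaries. Third, the results concern independent sites. Linked sites which share a displayed tree may carry more information.

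Finally, the small network reproduces the taxon distribution and need not resemble the true history. Theorem~\ref{thm:sparse} therefore does not contradict exact identifiability results. It shows that, at accuracy $\varepsilon$, site pattern frequencies can never demand more than polynomially many reticulations to explain data from a tame network.

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:multiple}]
For point 1, start at the left and repeatedly take the longest interval of weight at most $\delta$, or a single step if there is none. Two consecutive intervals together have weight more than $\delta$, and the total weight is $\binom n2$. So there are at most $n(n-1)/\delta+1\le n^2/\delta$ intervals.

For point 2, note that among lineages in distinct positions at most one moves in a given step. Hence at most one pair meets in that step, which settles the case of a single step.

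Now let $I=(s,t]$ and $w=w(I)\le1$. Take independent lineages $\omega'_1,\dots,\omega'_n$ from the taxa, and let $E_{ij}$ be the event that $\omega'_i$ and $\omega'_j$ first meet in $I$. Then $\sum_{i<j}\Pr[E_{ij}]=w$.

A multiple meeting is witnessed by three or four taxa that lie in distinct clusters at time $s$. On the event that given taxa lie in distinct clusters, their lineages with the independent continuations have the same law as independent lineages which have not met by time $s$. Hence the witnesses that consist of two disjoint pairs contribute at most $w^2$ to $b(I)$.

A witness with three taxa can be named $(i,j,l)$ so that the following two events occur. The event $F$ says that the first meeting among $\omega'_i,\omega'_j,\omega'_l$ is between $i$ and $j$, at a time $\sigma\in I$. The event $G_i$ says that $\omega'_i$ meets $\omega'_l$ in $(\sigma,t]$. Define $G_j$ likewise.

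On $F$, condition on all of $\omega'_l$ and on $\omega'_i,\omega'_j$ up to time $\sigma$. The latter two continue independently from the same position. So $G_i$ and $G_j$ are conditionally independent, with the same conditional probability $g$. Therefore
\[
\E[\bm 1_Fg^2]=\Pr[F\cap G_i\cap G_j]\le\Pr[E_{ij}\cap E_{il}\cap E_{jl}].
\]
Each of the last three events depends on a different pair of three independent variables. Two applications of the Cauchy--Schwarz inequality (a case of Finner's inequality \cite{finner}) bound the right-hand side by $(\Pr[E_{ij}]\Pr[E_{il}]\Pr[E_{jl}])^{1/2}\le w^{3/2}$. Since $F\subseteq E_{ij}$,
\[
\Pr[F\cap G_i]=\E[\bm 1_Fg]\le\bigl(\Pr[F]\,\E[\bm 1_Fg^2]\bigr)^{1/2}\le w^{5/4}.
\]
Altogether $b(I)\le w^2+n(n-1)(n-2)w^{5/4}\le n^3w^{5/4}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:spread}]
For $t\le s$ let $P_t(z,u)$ be the probability that a lineage at $z$ at time $t$ is at $u$ at time $s$. Thus $P_0(i,u)=\Pr[\omega_i(s)=u]$.

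Let $\varrho$ be a possible value of $R_i$. It specifies $\sigma$ and $z=\omega_i(\sigma)$. Let $\pi(\varrho)$ be the product of the probabilities of the instructions in $\varrho$, each node being counted once. The pieces that complete $\varrho$ are exactly those which start at $z$ at time $\sigma$ and meet no other cluster during $(\sigma,s]$. Let $a(\varrho)$ be the probability that a lineage from $z$ does this. Such a piece draws its instructions at nodes not used in $\varrho$. Hence
\begin{equation}\label{eq:record}
\Pr[R_i=\varrho]=\pi(\varrho)a(\varrho),\qquad
\Pr[\omega_i(s)=u\mid R_i=\varrho]\le\frac{P_\sigma(z,u)}{a(\varrho)}.
\end{equation}

We first bound the denominator. Fix $c\in\{0,\dots,n-1\}$ and modify the coupled process by deleting the cluster of $i$ immediately after its $c$-th merger, or at time $0$ if $c=0$. If $\varrho$ shows exactly $c$ mergers of this cluster, then $\pi(\varrho)$ is the probability that the modified process has the history $\varrho$ up to time $s$. Summing over $c$ gives $\sum_\varrho\pi(\varrho)\le n$. By \eqref{eq:record}, $\Pr[a(R_i)<1/L]\le n/L$.

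For the numerator, fix $j\ne i$ and consider the event
\begin{equation}\label{eq:doob}
\sigma_{ij}\le s\quad\text{and}\quad
P_{\sigma_{ij}}\bigl(\omega_i(\sigma_{ij}),\omega_i(s)\bigr)>L\,P_0\bigl(i,\omega_i(s)\bigr).
\end{equation}
It depends only on $\omega_i$ and $\omega_j$. We build these from independent lineages $\omega'_i,\omega'_j$ by letting $j$ absorb $i$. On \eqref{eq:doob} we then have $\omega_i(\sigma_{ij})=\omega'_i(\sigma_{ij})$ and $\omega_i(s)=\omega'_j(s)$. Condition on $\omega'_j(s)=u$, which is independent of $\omega'_i$. The process $t\mapsto P_t(\omega'_i(t),u)$ is a nonnegative martingale starting at $P_0(i,u)$. By Doob's maximal inequality, \eqref{eq:doob} has probability at most $1/L$.

Either $\sigma=0$ or $\sigma=\sigma_{ij}$ for some $j$. So $u=\omega_i(s)$ satisfies $P_\sigma(z,u)\le LP_0(i,u)$ except with probability $(n-1)/L$. Inserting both bounds into \eqref{eq:record} proves the lemma.
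\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sample}]
\emph{Step 1: intermediate networks.} Let $\mathcal S_s$ denote the $W$ sample lineages up to time $s$, and let $m_s(u)$ be the number of them at $u$ at time $s$. Let $G_s$ be the network that uses $\widehat\nu_v$ at the visited nodes among $v_1,\dots,v_s$, and $\nu_v$ elsewhere. It is determined by $\mathcal S_s$. Its taxon distribution $\p_s$ satisfies $\p_0=\p$ and $\p_m=\widehat\p$.

We need two facts. First, induction over the steps shows that in $G_s$
\begin{equation}\label{eq:flow}
\sum_{i=1}^n\Pr[\omega_i(t)=u\mid\mathcal S_s]=m_t(u)/N,\qquad t\le s.
\end{equation}
Second, after averaging over the sample, the coupled lineages of $G_s$ have the same law as those of the original network. Indeed, whenever they use a sampled node $v$, they pick uniformly one of $m_v\ge1$ instructions. Given all earlier steps, these are fresh draws from $\nu_v$.

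\emph{Step 2: a chain of experiments.} Fix an interval $I=(s,t]$. Let $\xi_1,\dots,\xi_W$ be the pieces of the sample lineages in $I$. Given $\mathcal S_s$, they are independent lineages from known positions. For $0\le i\le n$, experiment $i$ runs as follows.
\begin{enumerate}
\item[(a)] Run the coupled lineages of $G_s$ up to time $s$. Give each cluster a label $\lambda$, chosen uniformly among the sample lineages at its position. This is possible by \eqref{eq:flow}, and distinct clusters get distinct labels.
\item[(b)] A cluster whose smallest taxon is at most $i$ is assigned the path $\xi_\lambda$. Every other cluster is assigned a fresh independent lineage through $I$. Combine these paths by absorption, indexing clusters by their smallest taxa.
\item[(c)] Independently draw the states $Y$ of $v_{t+1},\dots,v_{m+1}$ from the original network, and read off the site pattern.
\end{enumerate}
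Let $\bm q^i$ be the law of this pattern given $\mathcal S_t$. Let $\widetilde{\bm q}^i$ be the sub-probability law obtained by discarding the outcomes in which the assigned paths have a multiple meeting. By Step 1, the discarded mass has expectation $b(I)$, computed in the original network.

Clearly $\bm q^0=\p_s$. Let $\mathcal T$ consist of $\mathcal S_s$ and the multisets of instructions drawn by the sample at $v_{s+1},\dots,v_t$. We claim that $\E[\bm q^n\mid\mathcal T]=\p_t$.

The probability of a family $(\xi_\lambda)$ depends only on these multisets. Given $\mathcal T$, the family can therefore be generated step by step, by dealing out the multiset at the current node in uniformly random order to the sample lineages present there. At most one surviving path is at that node. It receives a uniform element of the multiset, independently of the earlier steps. This is how the coupled lineages of $G_t$ move, which proves the claim.

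By Jensen's inequality,
\begin{equation}\label{eq:hybrid}
\E\|\p_t-\p_s\|_1\le\E\|\bm q^n-\bm q^0\|_1
\le2b(I)+\sum_{i=1}^n\E\|\widetilde{\bm q}^i-\widetilde{\bm q}^{i-1}\|_1.
\end{equation}

\emph{Step 3: changing one path.} Experiments $i-1$ and $i$ differ only if $i$ is the smallest taxon of its cluster, and this event $A$ is determined by the record $R_i$. Let $\mathcal G$ consist of $\mathcal S_s$, the record $R_i$, the labels and assigned paths of the other clusters, and $Y$.

Given $\mathcal G$ and $\mathcal S_t$, the missing piece and the label of the cluster of $i$ have a law which depends only on $\mathcal S_s$ and $R_i$. In particular, a label $\lambda$ at position $u$ has probability
\[
c_\lambda=\Pr[\omega_i(s)=u\mid\mathcal S_s,R_i]\,/\,m_s(u).
\]
This vanishes for the labels of the other clusters. Hence the paths $\xi_\lambda$ with $c_\lambda>0$ are still independent lineages given $\mathcal G$.

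Let $\bm\mu_\lambda(\xi)$ be the law of the pattern given $\mathcal G$, when the cluster of $i$ has label $\lambda$ and is assigned the path $\xi$. We replace it by zero if there is a multiple meeting. Let $\overline{\bm\mu}_\lambda$ be its mean over a fresh path $\xi$. Then
\[
\widetilde{\bm q}^i-\widetilde{\bm q}^{i-1}=\E[\bm 1_A\bm D\mid\mathcal S_t],\qquad
\bm D=\sum_\lambda c_\lambda\bigl(\bm\mu_\lambda(\xi_\lambda)-\overline{\bm\mu}_\lambda\bigr),
\]
and the terms of $\bm D$ are independent and centred given $\mathcal G$.

These vectors have a small common support. Given $R_i$, the pattern is determined by the state at $\omega_i(\sigma)$ and the states at the positions of the other clusters at time $s$. Without a multiple meeting, at most one of the other clusters is absorbed. Each of the remaining ones reads its state from $Y$ along its own assigned path, so that state is determined by $\mathcal G$. Hence all $\bm\mu_\lambda(\xi)$ are supported on a set, determined by $\mathcal G$, of at most $k(1+(n-1)k)\le nk^2$ patterns.

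Put $L=N^{1/4}$, and call $\lambda$ light if $c_\lambda\le L^2/N$. Each centred vector in $\bm D$ has mean squared Euclidean norm at most one. By the Cauchy--Schwarz inequality, the light terms contribute at most
\[
\Bigl(nk^2\sum_{\lambda\text{ light}}c_\lambda^2\Bigr)^{1/2}\le k\sqrt n\,N^{-1/4}
\]
to $\E[\|\bm D\|_1\mid\mathcal G]$.

If a label at $u$ is not light, then \eqref{eq:flow} gives
\[
\Pr[\omega_i(s)=u\mid\mathcal S_s,R_i]>L^2m_s(u)/N\ge L^2\Pr[\omega_i(s)=u\mid\mathcal S_s].
\]
By Lemma~\ref{lem:spread}, applied to $G_s$, the sum of these $c_\lambda$ has expectation at most $2n/L$. Their terms contribute at most $4n/L$ to $\E\|\bm D\|_1$. Thus
\[
\E\|\widetilde{\bm q}^i-\widetilde{\bm q}^{i-1}\|_1\le(k\sqrt n+4n)N^{-1/4}\le3nkN^{-1/4}.
\]

\emph{Step 4: summation.} Divide the steps of the original network as in Lemma~\ref{lem:multiple}, with $\delta=N^{-1/5}$. Then $\sum_Ib(I)\le n^3\delta^{1/4}\binom n2$. Summing \eqref{eq:hybrid} over the intervals yields
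\[
\E\|\widehat\p-\p\|_1\le n^5\delta^{1/4}+\frac{n^2}{\delta}\,3n^2kN^{-1/4}
=(n^5+3n^4k)N^{-1/20}\le2kn^5N^{-1/20}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:remove}]
Substitute \eqref{eq:mean} repeatedly for the nodes that are not kept. This writes each $\overline Z_v$ as a fixed convex combination of vectors $\varphi(Z_u)$, where $u$ is $o$ or a kept ancestor of $v$, and $\varphi$ is a composition of the original maps. These combinations are instruction laws on the kept nodes, which proves the first claim.

For nodes $u_1,\dots,u_r$, not necessarily distinct, put
\[
\Delta(u_1,\dots,u_r)=\E[Z_{u_1}\otimes\dots\otimes Z_{u_r}]-\E[\bm e_{Y_{u_1}}\otimes\dots\otimes\bm e_{Y_{u_r}}],
\]
where $Y$ is the original process. We show that $\|\Delta\|_1\le2(r-1)\eta$. We use induction on $r$ and, for fixed $r$, downward induction on the smallest number of a node in the tuple. The start is $\Delta(o)=0$.

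Suppose that two nodes coincide, say $u_1=u_2=u$. Let $\operatorname{diag}$ be the linear map with $\bm e_y\mapsto\bm e_y\otimes\bm e_y$. Then
\[
\E\|Z_u\otimes Z_u-\operatorname{diag}Z_u\|_1=2\,\E(1-\|Z_u\|_2^2)\le2\eta,
\]
because $Z_u$ is a point mass or else $H_u\le\eta$. Since $\operatorname{diag}$ preserves the norm $\|\cdot\|_1$, we get $\|\Delta(u_1,\dots,u_r)\|_1\le2\eta+\|\Delta(u_2,\dots,u_r)\|_1$.

Otherwise the nodes are distinct. Let $u_1\ne o$ have the smallest number. In both processes it is generated after the others. Taking conditional expectations gives
\[
\Delta(u_1,\dots,u_r)=\sum_{(u,\varphi)}\nu_{u_1}(u,\varphi)\,(\varphi\otimes\mathrm{id})\,\Delta(u,u_2,\dots,u_r).
\]
The maps $\varphi\otimes\mathrm{id}$ do not increase $\|\cdot\|_1$, and the tuples on the right are covered by the induction. Taking the $n$ leaves as the tuple proves the second claim.
\end{proof}

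\begin{proof}[Proof of Theorem \ref{thm:sparse}]
We choose the instructions according to \eqref{eq:tame}. After picking an edge $(u,v)$, the node $v$ uses $(u,\mathrm{id})$ with probability $1-a-b$. With probability $a$ it uses an \emph{active} instruction $(u,\varphi)$, where $\varphi$ is a random map with mean $\bm M'$. With probability $b$ it uses a \emph{terminal} instruction $(o,\varphi)$, where $\varphi$ is a random constant map with mean $\bm R$. For this we add an edge from $o$ to $v$. The instruction at $\zeta$ is always terminal.

At each node an active instruction is at most $\kappa$ times as likely as a terminal one, and every lineage draws exactly one terminal instruction. So the number $B$ of active instructions drawn by the $W$ sample lineages has $\E B\le\kappa W$.

Let $N=\lceil(8kn^5/\varepsilon)^{20}\rceil$. By Proposition~\ref{prop:sample} and Markov's inequality, there is a sample with
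\[
\dtv(\p,\widehat\p)\le\varepsilon/2\qquad\text{and}\qquad B\le2\kappa W.
\]
Fix it, and apply Lemma~\ref{lem:remove} to the sampled network with $\eta=\varepsilon/(2n)$. The resulting distribution $\p'$ satisfies $\dtv(\p,\p')\le\varepsilon$. It remains to count the kept nodes.

Consider the random vector
\[
\bm S=\sum_{v\ne o}m_v(Z_v-\overline Z_v).
\]
Its terms are martingale differences in the order of generation. They vanish at nodes that are not kept, and $\E\|Z_v-\overline Z_v\|_2^2=H_v$ at kept nodes. Hence
\begin{equation}\label{eq:variance}
\E\|\bm S\|_2^2=\sum_{v\text{ kept}}m_v^2H_v\ge\eta\cdot\#\{\text{kept nodes other than leaves}\}.
\end{equation}

On the other hand, $m_v\overline Z_v$ is the sum of $\varphi(Z_u)$ over the instructions $(u,\varphi)$ that the sample drew at $v$. So $\bm S$ is a sum over the sample lineages. One that visits $u_0,u_1,\dots,u_h=o$ with maps $\varphi_1,\dots,\varphi_h$ contributes
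\[
\sum_{j=1}^h\bigl(Z_{u_{j-1}}-\varphi_j(Z_{u_j})\bigr)
=\bigl(Z_{u_0}-\varphi_h(Z_o)\bigr)+\sum_{j=1}^{h-1}\bigl(Z_{u_j}-\varphi_j(Z_{u_j})\bigr).
\]
In the last sum only active instructions can give nonzero terms. A difference of two probability vectors has Euclidean norm at most $\sqrt2$. Therefore $\|\bm S\|_2\le\sqrt2(W+B)\le\sqrt2(1+2\kappa)nN$.

By \eqref{eq:variance}, the new network has at most
\[
K=n+1+4(1+2\kappa)^2n^3N^2/\varepsilon
\]
nodes. One edge for each pair of nodes is enough, so it has at most $K^2$ reticulations. This is a bound of the stated form. If $\kappa=0$, there are no active instructions. Then the edges leaving $o$ carry matrices with equal rows and all other edges carry the identity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cover}]
Put
\[
N=\lceil(2kn^5/\varepsilon)^{20}\rceil,\quad W=nN,\quad
\delta=\Bigl(\frac{\varepsilon}{5n^7}\Bigr)^4,\quad\beta=\frac{\delta^2}{n^3k^2W^2}.
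\]
By Proposition~\ref{prop:sample}, every network distribution is within $\varepsilon/2$ of that of a sampled network with $W$ lineages. It suffices to cover the latter to within $\varepsilon/2$.

\emph{Step 1: signatures.} Let $G$ be a sampled network. Call the positions of its sample lineages at time $s$ \emph{available}. There are at most $W$ of them, and a lineage of $G$ that starts at an available position stays on available positions. Divide the steps of $G$ into $T\le n^2/\delta$ intervals by Lemma~\ref{lem:multiple}. At each endpoint number the available positions, using the numbers of the taxa at time $0$.

For an interval $(s,t]$, take available positions $u_1,u_2$ at time $s$ and $z_1,z_2$ at time $t$, not necessarily distinct, and states $x_1,x_2,y_1,y_2$. Consider the probability that the coupled lineages from $u_1,u_2$ reach $z_1,z_2$, and that their composite maps send $y_1$ to $x_1$ and $y_2$ to $x_2$, respectively.

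The \emph{signature} of $G$ lists these probabilities for all intervals, rounded down to multiples of $\beta$. It also lists the numbers of available positions at the endpoints and which intervals are single steps. The number of signatures is at most
\[
\frac{n^2}\delta\Bigl(2W(1+1/\beta)^{k^4W^4}\Bigr)^{n^2/\delta},
\]
whose logarithm is at most $(nk/\varepsilon)^C$. We show that networks $G,G'$ with the same signature have $\dtv(\p,\p')\le\varepsilon/2$. One network for each signature that occurs then gives $\mathcal C$.

\emph{Step 2: expansion in pairs.} Fix an interval, distinct available positions $u_1,\dots,u_r$ at time $s$ with $r\le n$, and the states at all available positions at time $t$. Let $\bm\mu$ be the resulting joint law of the states at $u_1,\dots,u_r$. Let $\bm\mu^0$ be the product of its one-dimensional marginals. Let $\bm\mu^{jl}$ be the product of its marginal on $\{j,l\}$ and the remaining one-dimensional marginals. Put
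\[
\bm\mu^*=\bm\mu^0+\sum_{j<l}(\bm\mu^{jl}-\bm\mu^0).
\]

All these laws can be realised from the same independent lineages. We use full absorption for $\bm\mu$, no absorption for $\bm\mu^0$, and absorption only between $j$ and $l$ for $\bm\mu^{jl}$. Call the outcomes $\bm x$, $\bm x^0$ and $\bm x^{jl}$. Without a multiple meeting, their point masses satisfy
\[
\bm e_{\bm x}=\bm e_{\bm x^0}+\sum_{j<l}(\bm e_{\bm x^{jl}}-\bm e_{\bm x^0}).
\]
Since $2+2\binom r2\le n^2$, it follows that
\begin{equation}\label{eq:expansion}
\|\bm\mu-\bm\mu^*\|_1\le n^2\Pr[\text{multiple meeting from }u_1,\dots,u_r].
\end{equation}

Now identify the available positions of $G$ and $G'$ by their numbers, and mark the objects of $G'$ by a prime. Each one- or two-dimensional marginal is obtained by summing the probabilities of Step 1 over $z_1,z_2$. Corresponding marginals therefore differ by at most $k^2W^2\beta=\delta^2/n^3$ in $\|\cdot\|_1$. The same bound holds for the probability that two given lineages meet in the interval. As $\bm\mu^*$ is a signed sum of at most $n^2$ products of at most $n$ marginals,
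\begin{equation}\label{eq:rounding}
\|\bm\mu^*-\bm\mu'^*\|_1\le\delta^2.
\end{equation}

\emph{Step 3: exchanging the intervals.} The $h$-th interval $I_h=(s,t]$ defines a Markov kernel $\bm K_h$ from the states at the available positions at time $t$ to those at time $s$. We have $\p=\bm K_1\cdots\bm K_T\bm e_0$, and so
\[
\p-\p'=\sum_{h=1}^T\bm K_1\cdots\bm K_{h-1}(\bm K_h-\bm K'_h)\bm K'_{h+1}\cdots\bm K'_T\bm e_0.
\]
In the $h$-th term, condition on the coupled lineages of $G$ up to time $s$ and on the states at the end of the interval. The pattern is then a function of the states at the positions of the clusters. By \eqref{eq:expansion} and \eqref{eq:rounding}, the term has norm at most $n^2(b+b')+\delta^2$.

Here $b=b(I_h)$ is computed in $G$. The number $b'$ is the corresponding probability in the glued network, whose lineages follow $G$ through the first $h-1$ intervals and $G'$ afterwards.

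If $I_h$ is a single step, then so is $I'_h$, and $b=b'=0$. Otherwise $w(I_h)\le\delta$. The meeting probabilities from any two positions differ by at most $\delta^2/n^3$, so the interval has weight at most $2\delta$ in the glued network. Lemma~\ref{lem:multiple} now bounds the norm of the $h$-th term by
\[
n^5\bigl(\delta^{5/4}+(2\delta)^{5/4}\bigr)+\delta^2\le5n^5\delta^{5/4}.
\]
Hence $\|\p-\p'\|_1\le5n^7\delta^{1/4}=\varepsilon$, as required.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro:learn}]
Take $\mathcal C$ from Theorem~\ref{thm:cover} with accuracy $\varepsilon/6$. Let $D$ be the largest difference between the true and the empirical probability of a set $\{\bm x:p'_{\bm x}>p''_{\bm x}\}$ with $\p',\p''\in\mathcal C$. The minimum distance estimate $\p^*\in\mathcal C$ of Yatracos satisfies
\[
\dtv(\p,\p^*)\le3\min_{\p'\in\mathcal C}\dtv(\p,\p')+2D,
\]
see \cite[Chapter 6]{devroye}. By Hoeffding's inequality, $\Pr[D>\varepsilon/4]\le2|\mathcal C|^2e^{-\ell\varepsilon^2/8}$. This is at most $\alpha$ if $C$ is large enough.
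\end{proof}

\begin{proof}[Proof of Corollary \ref{coro:random}]
Let $\bm x_1,\dots,\bm x_\ell$ be the patterns. For a fixed distribution $\p$,
\[
1-\dtv(\bm f,\p)=\sum_{\bm x}\min(f_{\bm x},p_{\bm x})\le\frac1\ell\sum_{j=1}^\ell\min(1,\ell p_{\bm x_j}).
\]
The terms on the right are independent, lie in $[0,1]$ and have mean at most $\ell k^{-n}$. By Hoeffding's inequality their average exceeds $\ell k^{-n}+\varepsilon$ with probability at most $e^{-2\ell\varepsilon^2}$. For large $C$, the set of Theorem~\ref{thm:cover} has $|\mathcal C|\le e^{\ell\varepsilon^2}$. A union bound over $\mathcal C$ and the triangle inequality finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:open}]
Let $h=k^n-1$. Take a path $\zeta=u_1\to\dots\to u_h$ on which only the states $0$ and $1$ occur and $0$ is absorbing. The number $\theta$ of nodes in state $1$ can be given any positive distribution $(w_0,\dots,w_h)$. Join every $u_j$ to every leaf $i$ with inheritance probability $1/h$ and matrix $\bm M^{ji}$. Given $\theta$, the leaves are independent with laws
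\[
\bm c_{i\theta}=\frac1h\Bigl(\sum_{j\le\theta}M^{ji}_{1\cdot}+\sum_{j>\theta}M^{ji}_{0\cdot}\Bigr).
\]
This affine map from the rows onto all families of vectors with coordinate sum one is surjective, and hence open. So the attainable $(\bm w,\bm c)$ contain an open set.

The polynomial map $(\bm w,\bm c)\mapsto\sum_\theta w_\theta\,\bm c_{1\theta}\otimes\dots\otimes\bm c_{n\theta}$ has rank $k^n-1$ where the products are the $k^n$ point masses. It therefore has this rank on a dense set, and the first claim follows.

In a network with $r$ reticulations we may suppress nodes with one incoming and one outgoing edge, and remove a root with a single outgoing edge. Counting degrees leaves at most $2n+3r-2$ edges. So there are finitely many graphs, each with at most $k^2(2n+3r)$ parameters. If this number is less than $k^n-1$, their distributions form a Lebesgue zero set. This gives the second claim.
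\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stangle}]
We bound $\tau_{uvw}$ for all triples of nodes, by downward induction on the smallest number of a node in the triple.

Suppose $u=v$, and put $q=\E Y_u$. From $(Y_u-q)^2=(1-2q)(Y_u-q)+q(1-q)$ we get
\[
|\tau_{uuw}|=|1-2q|\,|\mathrm{Cov}[Y_u,Y_w]|\le|1-2q|\,q(1-q)\le\frac1{6\sqrt3}.
\]

If the three nodes are distinct, let $u$ be the one generated last. By \eqref{eq:model}, the conditional mean of $Y_u$ given the earlier states is a constant plus $\sum_{e=(z,u)}\gamma_e\det(\bm M^e)Y_z$. Hence
\[
\tau_{uvw}=\sum_{e=(z,u)}\gamma_e\det(\bm M^e)\,\tau_{zvw}.
\]
The absolute values of the coefficients sum to at most one, so the bound is inherited. A tripod with identity matrices and root probability $q=\frac12-\frac1{2\sqrt3}$ attains it.
\end{proof}

\end{document}
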